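\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\C}{{\cal C}}
\newcommand{\cP}{{\cal P}}
\newcommand{\Anc}{{\rm Anc}}
\newcommand{\Ex}{{\mathbb E}}

\begin{document}
\titlerunning{Non-adaptive Group Testing for Geographic Clusters}
\title{Finding a Geographic Cluster of Defectives with
$(1+o(1))\log_2 n+O(d)$ Non-adaptive Group Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In group testing on a hypergraph, the defective set is one of the hyperedges
of a known family $E$. The model is motivated by geographic and social
clustering. We treat the case where $n$ individuals occupy known points of the
plane and the defectives form an arbitrary subset of one unknown disc, of any
center and radius, that contains at most $d$ individuals. For this hypergraph
the general non-adaptive bounds give no better than $O(d\log n)$ tests. We
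prove that $(1+o(1))\log_2 n+O(d)$ noiseless non-adaptive tests identify the
defective set with zero error. On every point set, a single stage therefore
meets the counting bound $\log_2|E|$ up to a constant factor, and up to a
factor $1+o(1)$ when $d=o(\log n)$. The same holds for pseudo-discs and for
balls in any edge-weighted network that excludes a fixed minor. Given the list
of clusters, the tests can be constructed in expected polynomial time and
decoded in polynomial time. A restriction on the network is necessary: balls
in cubic expanders require $\Omega(\log d\,\log(n/d))$ non-adaptive tests.
\end{abstract}

\section{Introduction}
The aim of group testing is to find the defective members of a population by
testing subsets of it, called {\em pools}. A test is positive exactly when its
pool contains a defective. The method goes back to Dorfman \cite{dor}. In many
applications each round of tests is slow, and one prefers {\em non-adaptive}
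algorithms, which fix all pools in advance. In the classical problem, where
any set of at most $d$ out of $n$ individuals may be defective, this has a
high price. Adaptive algorithms need $O(d\log n)$ tests, while non-adaptive
ones correspond to superimposed codes \cite{kts} and need
$\Omega(\min\{n,d^2\log n/\log d\})$ tests \cite{dyry}.

A contamination that comes from one source does not produce an arbitrary set.
It affects some of the individuals who are close to the source. Such knowledge
can be described by a hypergraph whose set of hyperedges $E$ lists the
possible defective sets. Every algorithm then needs at least $\log_2|E|$
tests, which is called the {\em counting bound}. This paper shows that, for
several natural notions of closeness, a non-adaptive algorithm comes within a
constant factor of that bound.

\smallskip
\par\noindent{\bf Related work and our contribution.}
Gonen, Langberg and Sprintson \cite{gls} studied group testing in a general
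hypergraph with hyperedges of size at most $d$. They proved that
$O(\frac dp\log|E|)$ non-adaptive tests suffice when any two hyperedges differ
in at least $p$ vertices, and that some hypergraphs require
$\Omega(d\log|E|/\log d)$ tests. For uniform hypergraphs, Vorobyev \cite{vor}
gave a fully adaptive algorithm with
$\log_2|E|+2\sqrt{d\log_2|E|}+O(d)$ tests.

Our starting point is the paper of De Bonis \cite{db}. It names social and
geographic clustering as the application of the model, and seeks bounds that
exploit the features of the given hypergraph. It obtains $O(\log|E|+d)$ tests
in two stages if, for some constant $q$, any $q$ hyperedges together have
$\Omega(d)$ vertices outside any other hyperedge. Without that assumption it
obtains $O(\sqrt d\log|E|+d)$ tests in three stages. A later paper \cite{db2}
lowers the factor in front of $\log|E|$ to $O(d^{1/s})$ for any fixed number
$s$ of stages. These results reach the counting bound in a bounded number of
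stages only when the hyperedges are far apart. Geographic clusters do not have
this property, since a small move of the source adds or removes one
individual.

The closest earlier result is one-dimensional. Colbourn \cite{col} showed that
$\log_2n+O(d)$ non-adaptive tests find up to $d$ consecutive positives in a
linearly ordered population. The argument uses a partition of the line into
short blocks such that the positives lie in two neighboring blocks. Other
models of communities and of graph-based prior information are studied in
\cite{im,lss,lcz}. In \cite{bk}, geometry restricts the pools, whereas our
pools are unrestricted.

We extend the bound for the line to every point set in the plane. Suppose that
the defectives are an arbitrary subset of one disc that contains at most $d$
of the $n$ points. We prove that
\begin{equation}\label{eq:main}
\log_2 n+O\!\left(d+\frac{\log n}{\sqrt{\log\log n}}\right)
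\end{equation}
non-adaptive tests always identify them (Theorem \ref{thm:main} and Corollary
\ref{cor:geo}). Nothing is assumed about the radius of the disc or the spacing
of the points. If the largest such disc holds exactly $d$ points, then even an
adaptive algorithm needs $\max\{d,\log_2n\}$ tests. Thus (\ref{eq:main}) is
optimal up to a constant factor on every instance, and asymptotically optimal
when $d=o(\log n)$. Throughout, the tests are noiseless and there is a single
source. We make no attempt to optimize the constant in front of $d$.

The theorem is proved under three combinatorial conditions on the clusters.
They also hold for pseudo-discs, for balls in edge-weighted networks that
exclude a fixed minor, and for a point-source model in any fixed dimension.
Section \ref{sec:lower} shows that, when edge lengths are arbitrary, the
classes of networks for which (\ref{eq:main}) holds are exactly those that
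exclude a minor. It also shows that (\ref{eq:main}) fails for cubic expanders
with unit lengths.

Our code has two parts. The first has $(1+o(1))\log_2n$ tests and confines the
defectives to a short list. It encodes their position in partitions of the
population at many scales. Any one of these partitions may split a cluster
into many pieces, but we arrange that each cluster is split only a few times
{\em in total over all scales}. One small set of tests, shared by all scales,
then handles the splits. The second part tests the color classes of a constant
number of proper colorings with $O(d)$ colors, and resolves the remaining
ambiguity. Borrowed techniques are credited where they are used.

\section{Notations and terminology}
We write $[m]=\{1,\ldots,m\}$, and logarithms are to base 2. The set of
individuals is $V=[n]$ with $n\geq4$, and $d$ is an integer with
$2\leq d\leq n$. For a function $w$ on $V$ we put $w(S)=\sum_{v\in S}w(v)$.

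A {\em cluster system} is a family $\C$ of subsets of $V$, called
{\em clusters}, that covers $V$ and whose members have at most $d$ elements.
We denote by $E(\C)$ the hypergraph of {\em all subsets} of clusters. The
{\em trace} of a cluster $C$ on a set $S$ is $C\cap S$. The {\em contact
graph} $G$ of $\C$ has vertex set $V$, and two vertices are adjacent if they
lie in a common cluster. Every hyperedge of $E(\C)$ is a clique of $G$. Two
disjoint sets of vertices are {\em adjacent} if an edge joins them.

A non-adaptive algorithm with $t$ tests is a binary $t\times n$ matrix whose
rows are the pools. The {\em response vector} of $e\subseteq V$ records which
pools meet $e$. As in \cite{db}, the matrix is an {\em $E$-separable code of
length $t$} if distinct hyperedges of $E$ have distinct response vectors. This
is the condition for the algorithm to identify the defective hyperedge.

An {\em elimination forest} of a graph is a rooted forest on the same vertices
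such that, for every edge of the graph, one endpoint is an ancestor of the
other. Each vertex counts as its own ancestor and descendant. The {\em depth}
is the largest number of ancestors of a vertex. Every connected subgraph
contains a vertex that is an ancestor of all its vertices. A graph of
treewidth less than $\tau$ has a set of at most $\tau$ vertices whose removal
leaves components of at most half the order. By recursion, such a graph on at
most $n$ vertices has an elimination forest of depth at most $\tau\log(2n)$.

We use the following form of the Chernoff bound. If $Z$ is a sum of
independent random variables with values in $[0,1]$, then
\begin{equation}\label{eq:chernoff}
\Pr[Z\geq a]\leq2^{-a}\qquad\mbox{for all } a\geq6\,\Ex Z.
\end{equation}

\section{Combinatorial structures for clustered hypergraphs}
The next definition lists the only properties of the clusters that our
construction uses.

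\begin{definition}\label{def:tame}
Let $c$ be a positive integer. A cluster system $\C$ with clusters of size at
most $d$ and contact graph $G$ is $(c,d)$-tame if the following hold.
\begin{description}
\item[\rm(T1)] Every $S\subseteq V$ spans at most $cd|S|$ edges of $G$.
\item[\rm(T2)] On every $S\subseteq V$ the clusters have at most $(|S|+1)^c$
distinct traces.
\item[\rm(T3)] For every integer $r\geq1$, any family of pairwise disjoint and
pairwise adjacent vertex sets, each inducing a connected subgraph of $G$ of
radius at most $r$, has at most $(dr)^c$ members.
\end{description}
\end{definition}

The degrees in $G$ may be arbitrarily large. A $(c,d)$-tame system is also
$(c,d')$-tame for $d\leq d'\leq n$, and (T2) implies $|\C|\leq(n+1)^c$. For
planar clusters, all three conditions follow from one property.

\begin{definition}\label{def:support}
A cluster system has $K_h$-minor-free supports if, for every $S\subseteq V$,
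there is a graph $H_S$ on $S$ with no $K_h$ minor in which every non-empty
trace on $S$ induces a connected subgraph.
\end{definition}

A {\em network} is a connected graph with positive edge lengths. A family of
{\em pseudo-discs} is a family of closed Jordan regions whose boundaries
pairwise meet at most twice.

\begin{lemma}\label{lem:examples}
The following cluster systems have $K_h$-minor-free supports, with $h=5$ in
cases {\rm(ii)} and {\rm(iii)}.
\begin{description}
\item[\rm(i)] The individuals are distinct vertices of a network with no $K_h$
minor. The clusters are the sets of at most $d$ individuals cut out by a ball
of the shortest-path metric, centered at any vertex.
\item[\rm(ii)] The individuals are distinct points of the plane. The clusters
are the sets of at most $d$ individuals cut out by a closed disc.
\item[\rm(iii)] The individuals form one finite family of pseudo-discs and the
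possible sources form another, all in general position. Each source meets at
most $d$ individuals, which form its cluster, and each individual meets some
source.
\end{description}
\end{lemma}
\begin{proof}
(i) Given a non-empty $S$, assign every vertex of the network to its nearest
member of $S$, breaking ties by the smallest index. If $z$ is assigned to $x$,
then so is every vertex on a shortest path from $z$ to $x$. The classes are
therefore connected, and contracting them gives a minor $H_S$ of the network.
Let $x\in S$ lie in a ball with center $z$, and let $z'$ be on a shortest path
from $z$ to $x$. If $z'$ is assigned to $y$, then
\[
{\rm dist}(z,y)\leq{\rm dist}(z,z')+{\rm dist}(z',x)={\rm dist}(z,x),
\]
so $y$ lies in the ball. The path thus gives a walk in $H_S$, inside the trace
of the ball, from $x$ to the individual to which $z$ is assigned.

(ii) Each cluster is cut out by a disc with no individual on its boundary. We
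may therefore perturb the points, keeping all clusters, so that no three are
collinear and no four are cocircular. Join two members of $S$ if their closed
Voronoi cells with respect to $S$ meet. This is the Delaunay graph, which is
planar. The argument of (i) applies to the segment from $z$ to $x$.

(iii) Raman and Ray \cite{rr} proved that for two finite families ${\cal R}$
and ${\cal B}$ of pseudo-discs in general position (more generally, of
non-piercing regions) there is a planar graph on ${\cal B}$ in which, for each
$R\in{\cal R}$, the members of ${\cal B}$ that meet $R$ induce a connected
subgraph. Apply this with ${\cal B}=S$.
\qed
\end{proof}

The next proof uses the random sampling method of Clarkson and Shor \cite{cs}.

\begin{theorem}\label{thm:tame}
For every $h$ there is a $c$ such that every cluster system with
$K_h$-minor-free supports and clusters of size at most $d$ is $(c,d)$-tame.
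\end{theorem}
\begin{proof}
By a theorem of Mader \cite{mad}, there is a constant $\mu=\mu(h)$ such that
every graph on $N$ vertices with no $K_h$ minor has at most $\mu N$ edges.

(T1) Put each element of $S$ into $S'$ independently with probability $1/d$.
Let $xy$ be an edge of $G[S]$, and fix a cluster $C$ that contains it. With
probability at least $d^{-2}(1-1/d)^{d}\geq1/(4d^2)$ we have
$C\cap S'=\{x,y\}$, and then $xy$ is an edge of $H_{S'}$. The expected number
of edges of $H_{S'}$ is at most $\mu|S|/d$. Hence $G[S]$ has at most
$4\mu d|S|$ edges.

(T2) If all subsets of an $h$-element set $S$ were traces, then $H_S$ would be
$K_h$. So no $h$-element set is shattered, and by Sauer's lemma \cite{sau}
there are at most $(|S|+1)^{h-1}$ traces on any set $S$.

(T3) Let $A_1,\ldots,A_m$ be a family as in (T3), and let $a_i$ be a center of
$G[A_i]$. For $0\leq\ell\leq r$, let $A_i^\ell$ be the set of vertices at
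distance at most $\ell$ from $a_i$ in $G[A_i]$.

For each pair $i<j$, choose $(\ell,\ell')$ with minimum sum such that some
edge $xy$ has $x\in A_i^\ell$ and $y\in A_j^{\ell'}$. Take shortest paths from
$a_i$ to $x$ in $G[A_i]$ and from $a_j$ to $y$ in $G[A_j]$. For $xy$ and for
each edge of these paths, fix a cluster that contains it, and call these
clusters the {\em witnesses} of the pair. They cover at most $3rd$ vertices.
Every edge of the first path has an endpoint in $A_i^{\ell-1}$, so by
minimality its witness misses $A_j^{\ell'}$. Likewise, the witnesses of the
second path miss $A_i^\ell$.

Keep each index independently with probability $\sigma=1/(3rd)$. For each kept
$i$, choose $\ell_i$ uniformly from $\{0,\ldots,r\}$, and put
$T_i=A_i^{\ell_i}$. Call a cluster {\em $i$-clean} if it misses $T_j$ for all
kept $j\neq i$. Let $A_i^*$ be the set of vertices reachable from $a_i$ by a
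path in $G[T_i]$ each of whose edges lies in an $i$-clean cluster. Let $S$ be
the union of the sets $A_i^*$. The trace on $S$ of an $i$-clean cluster is
contained in $A_i^*$ and is connected in $H_S$. Hence each $A_i^*$ is
connected in $H_S$. Contracting these sets gives a graph $H'$ on the kept
indices with no $K_h$ minor.

Fix a pair $i<j$. With probability at least
\[
\frac{\sigma^2}{(r+1)^2}(1-\sigma)^{3rd}\geq\frac{\sigma^2}{4(r+1)^2},
\]
both indices are kept, $(\ell_i,\ell_j)=(\ell,\ell')$, and no other set that
meets a witness of the pair is kept. In that event $x\in A_i^*$ and
$y\in A_j^*$. Moreover, the trace on $S$ of the witness of $xy$ lies in
$A_i^*\cup A_j^*$. This trace is connected in $H_S$, so $ij$ is an edge of
$H'$. Taking expectations, we get
$\binom m2\sigma^2/(4(r+1)^2)\leq\mu\sigma m$, that is,
$m\leq1+24\mu dr(r+1)^2$. Since $dr\geq2$, this is at most $(dr)^c$ for a
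suitable $c=c(h)$.
\qed
\end{proof}

\section{Decompositions of the contact graph}\label{sec:dec}
From here through Section \ref{sec:color}, $\C$ is $(c,d)$-tame and
\begin{equation}\label{eq:large}
d^2\geq\log n.
\end{equation}
We remove this assumption in the proof of Theorem \ref{thm:main}. All implied
constants depend only on $c$. By (\ref{eq:large}), any fixed polynomial in $d$
and $\log n$ is $d^{O(1)}$. Put $\eta=1/(8d^2)$.

The first two lemmas establish a form of Dvo\v r\'ak's fractional fragility
\cite{dvo} in which the depth may grow with $\log n$. The first adapts the
separator algorithm of Plotkin, Rao and Smith \cite{prs}. The second is a
standard reweighting argument.

\begin{lemma}\label{lem:delete}
Let $\omega$ be a cost function on $V$ with $\omega(V)=2$ and
$\omega(v)\geq1/n$ for all $v$. There is a set $X$ with $\omega(X)\leq2\eta$
such that $G-X$ has an elimination forest of depth at most $\Delta$, where
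$\Delta=d^{O(1)}$ does not depend on $\omega$.
\end{lemma}
\begin{proof}
Put $\ell=\lceil\log(2n)\rceil$, $\gamma=\eta/\ell$,
$r=2\lceil\ell/\gamma\rceil$ and $m=(dr)^c$. Initially all vertices are
{\em free}. Each step moves some free vertices either into $X$ or into a new
{\em block}. While free vertices remain, choose a component $U$ of the graph
they induce, and apply one of two cases.

{\em Case 1.} Some ball $A$ of $G[U]$ has $\omega(A)\leq\omega(U)/2$, and its
set $N$ of neighbors in $U\setminus A$ has $\omega(N)\leq\gamma\omega(A)$.
Since $U$ is connected, $N$ is non-empty. Move $N$ into $X$, and charge
$\gamma\omega(v)$ to each $v\in A$.

{\em Case 2.} There is no such ball. Then the cost of a ball grows by a factor
greater than $1+\gamma$ with each unit of radius, until it exceeds
$\omega(U)/2$. As $(1+\gamma)^{r/2}\geq2n$, every ball of radius $r/2$ has
cost greater than $\omega(U)/2$. Hence $G[U]$ has diameter at most $r$. Choose
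$u\in U$. For each existing block adjacent to $U$, take a shortest path in
$G[U]$ from $u$ to a neighbor of that block. The vertex $u$ and these paths
form a new block, which has radius at most $r$.

Each time $v$ is charged, the cost of its free component is at least halved.
This cost starts at no more than 2 and is never below $1/n$. So $v$ is charged
at most $\ell$ times, and $\omega(X)\leq2\gamma\ell=2\eta$.

At all times, the blocks adjacent to any one free component are pairwise
adjacent. Indeed, components only shrink or split, and a block created in $U$
is adjacent to all blocks adjacent to $U$ and to no free component outside
$U$. Thus each block forms a pairwise adjacent family with the earlier blocks
that were adjacent to $U$. By (T3), this family has at most $m$ members, so
each block has at most $mr+1$ vertices. It also follows that contracting the
blocks turns $G-X$ into a chordal graph with clique number at most $m$.
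Therefore $G-X$ has treewidth less than $m(mr+1)$, and we may take
$\Delta=m(mr+1)\ell$.
\qed
\end{proof}

\begin{lemma}\label{lem:forests}
There are sets $X_1,\ldots,X_k$, with $k=d^{O(1)}$, such that each vertex lies
in at most $k/(2d^2)$ of them and each $G-X_i$ has an elimination forest $F_i$
of depth at most $\Delta$.
\end{lemma}
\begin{proof}
Put $k=\lceil(\log n)/\eta\rceil$. Let $a_i(v)$ be the number of sets among
$X_1,\ldots,X_i$ that contain $v$, and let $\Phi_i=\sum_v2^{a_i(v)}$, so that
$\Phi_0=n$. Obtain $X_i$ from Lemma \ref{lem:delete} with
$\omega(v)=2^{a_{i-1}(v)}/\Phi_{i-1}+1/n$. Then
$\Phi_i\leq(1+2\eta)\Phi_{i-1}$. Hence
$a_k(v)\leq\log n+3\eta k\leq4\eta k=k/(2d^2)$.
\qed
\end{proof}

Fix these sets and forests, and put $B=2k\Delta$. A vertex may be near a root
in one forest and be a leaf in another. The next lemma gives a notion of scale
that is valid for all the forests at once.

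\begin{lemma}\label{lem:weights}
There are weights $w(v)\geq1$ with $w(V)\leq2n$ such that, for every $i$ and
$\theta$, each component of the graph induced by
$\{v\notin X_i:w(v)\leq\theta\}$ has weight at most $B\theta$.
\end{lemma}
\begin{proof}
Let $M_{xy}$ be the number of forests $F_i$ in which $x$ is an ancestor of
$y$. Every column of the matrix $M$ has sum at most $k\Delta=B/2$. So the
series $w=\sum_{j\geq0}(M/B)^j{\bf1}$ converges, with $w\geq{\bf1}$ and
$w(V)\leq2n$. Moreover $Mw=B(w-{\bf1})\leq Bw$. Thus the descendants of a
vertex $x$ in any $F_i$ weigh at most $Bw(x)$. A component as in the statement
consists of descendants in $F_i$ of one of its own vertices $x$, and
$w(x)\leq\theta$.
\qed
\end{proof}

We also need an order that combines low degeneracy with a bound on the
arrangeability of Chen and Schelp \cite{chs}. Put $g=4cd$.

\begin{lemma}\label{lem:order}
There is a linear order of $V$ in which, for every vertex $v$,
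\begin{description}
\item[\rm(a)] $v$ has at most $g$ earlier neighbors, and
\item[\rm(b)] at most $d^{O(1)}$ earlier vertices share with $v$ a neighbor
that is later than $v$.
\end{description}
\end{lemma}
\begin{proof}
Let $\Anc(y)$ be the set of vertices that are ancestors of $y$ in some $F_i$,
so that $|\Anc(y)|\leq B$. If $x$ is a common neighbor of $y$ and $z$, then
\begin{equation}\label{eq:anc}
x\in\Anc(y)\quad\mbox{or}\quad z\in\Anc(y)\quad\mbox{or}\quad y\in\Anc(z).
\end{equation}
Indeed, since $3/(2d^2)<1$, some $F_i$ contains all three vertices. If $x$ is
not an ancestor of $y$ there, then $y$ is an ancestor of $x$. The vertex $z$
is an ancestor or a descendant of $x$, and in both cases one of $y,z$ is an
ancestor of the other.

We fill the positions from last to first. Let $S$ be the set of vertices not
yet placed. By induction, each placed vertex has at most $g$ neighbors in $S$.
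Call two vertices of $S$ {\em linked} if they have a common placed neighbor.
By (\ref{eq:anc}), there are at most $gB|S|+B|S|$ linked pairs. So fewer than
half of the vertices of $S$ belong to more than $4(g+1)B$ linked pairs. By
(T1), fewer than half have more than $g$ neighbors in $S$. Put a vertex of
neither kind in the last vacant position. It satisfies (a) and (b).
\qed
\end{proof}

\section{Upper bound on the length of $E(\C)$-separable codes}
\subsection{A code that locates the defective hyperedge}
With the weights of Lemma \ref{lem:weights}, define
\[
b=\bigl\lceil\sqrt{\log d}\,\bigr\rceil,\qquad Q=2^b,\qquad
J=\left\lfloor\frac{\log(2n)}b\right\rfloor,\qquad
s=\left\lceil\frac{(c+2)\log(n+1)}{\log d}\right\rceil,
\]
\[
\theta_j=2n/Q^j,\qquad V_j=\{v:w(v)\leq\theta_j\}\qquad(0\leq j\leq J).
\]
Then $V=V_0\supseteq V_1\supseteq\cdots\supseteq V_J$ and $\theta_J<Q$. We
partition each $V_j$ into light parts, and call $j$ the {\em level} of these
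parts. Parts of different levels are regarded as distinct even if they are
equal as sets.

\begin{lemma}\label{lem:parts}
There are partitions $\cP_j$ of $V_j$, for $j\in[J]$, with each part labeled
primary or secondary, such that
\begin{description}
\item[\rm(a)] every part of level $j$ has weight at most $B\theta_j$;
\item[\rm(b)] every cluster meets at most one primary part of each level;
\item[\rm(c)] every cluster meets at most $s$ secondary parts in all levels
together.
\end{description}
\end{lemma}
\begin{proof}
Choose indices $i(j,\rho)\in[k]$ independently and uniformly, for $j\in[J]$
and $\rho\geq1$. The {\em rank} of $v\in V_j$ at level $j$ is the least $\rho$
with $v\notin X_{i(j,\rho)}$. It is finite with probability 1. Two vertices
are in the same part of $\cP_j$ if they have the same rank $\rho$ and lie in
the same component of $G[V_j\setminus X_{i(j,\rho)}]$. The parts of rank 1 are
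primary, and the others are secondary.

Lemma \ref{lem:weights} gives (a). A cluster is a clique, so at each level it
meets at most one part of each rank. This gives (b).

Fix a cluster $C$, and let $Y_j$ be the number of secondary parts of level $j$
that it meets. If $Y_j\geq y\geq1$, then $C$ has a vertex of rank greater than
$y$, and so it meets each of $X_{i(j,1)},\ldots,X_{i(j,y)}$. By Lemma
\ref{lem:forests}, $C$ meets at most $k/(2d)$ of the sets $X_i$. Hence
$\Pr[Y_j\geq y]\leq(2d)^{-y}$ and $\Ex\,d^{Y_j}\leq\sum_{y\geq0}2^{-y}=2$. The
variables $Y_j$ are independent, so
\[
\Pr[Y_1+\cdots+Y_J>s]\leq2^Jd^{-s}\leq2n(n+1)^{-c-2}.
\]
Since $|\C|\leq(n+1)^c$, property (c) holds with probability at least $1/2$.
\qed
\end{proof}

Fix such partitions. We build a random matrix with two kinds of pools, making
all choices independently.
\begin{itemize}
\item Each level $j$ has $b+4$ pools of its own. Every primary part of level
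$j$ receives a uniformly random {\em non-zero} signature in $\{0,1\}^{b+4}$,
and all its vertices are put into the pools indicated by the signature.
\item There are $b+4$ further groups of $2s$ pools, shared by all levels.
Every secondary part chooses one pool of each group uniformly at random, and
all its vertices are put into the chosen pools.
\end{itemize}
The shared pools form a Bloom filter \cite{blo}. We follow the false
candidates from level to level, as in the splitting algorithms of
\cite{cn,ps}. Our partitions are not nested, so we keep track of the weight of
the candidates instead of the number of parts.

\begin{theorem}\label{thm:locate}
Let $\C$ be $(c,d)$-tame with $d^2\geq\log n$. There is a matrix with
$\log n+O(\log n/\sqrt{\log d})$ rows, and for each cluster $C$ a list
$L(C)\subseteq V$ of size $d^{O(1)}$, with the following property. If
$e\subseteq C$ and $e'\in E(\C)$ have the same response vector, then
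$e'\subseteq L(C)$.
\end{theorem}
\begin{proof}
The matrix above has $(J+2s)(b+4)$ rows. We have
$J(b+4)\leq(1+4/b)\log(2n)$, and $s=O(\log n/\log d)$ because $d\leq n$. This
gives the stated number of rows.

Fix a cluster $C$. Call a primary part {\em accepted} if it has the same
signature as a primary part of its level that meets $C$. Call a secondary part
{\em accepted} if each of its pools was also chosen by some secondary part
that meets $C$. Let $L(C)$ be the set of vertices all of whose parts are
accepted.

Suppose that $e\subseteq C$ and $e'\in E(\C)$ have the same response vector,
and let $P$ be a part that meets $e'$. If $P$ is primary of level $j$, then by
Lemma \ref{lem:parts}(b) the response of $e'$ on the pools of level $j$ is the
signature of $P$. It is non-zero, so $e$ meets a primary part of level $j$
with the same signature. If $P$ is secondary, then all its pools are positive,
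so each of them was chosen by a secondary part that meets $e$. In both cases
$P$ is accepted. Thus $e'\subseteq L(C)$.

It remains to bound $|L(C)|$. Condition on the choices of all parts that meet
$C$. The other parts are then accepted independently. By Lemma
\ref{lem:parts}(b) and (c), the probability of acceptance is at most
$1/(2^{b+4}-1)$ for a primary part and at most $2^{-b-4}$ for a secondary
part. Both values are at most $1/(15Q)$.

Let $S_j$ be the set of vertices of $V_j$ whose parts of levels $1,\ldots,j$
are all accepted, and put $u=2d+2(c+2)\log(n+1)$. Consider the inequality
\begin{equation}\label{eq:survive}
w(S_j)\leq uB\theta_j .
\end{equation}
It holds for $j=0$. Condition further on the choices at levels below $j$, and
suppose that it holds for $j-1$. At most $d\leq u/2$ parts of level $j$ meet
$C$, and they contribute at most $(u/2)B\theta_j$ to $w(S_j)$. The other parts
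contribute $ZB\theta_j$, where
\[
Z=\sum_{P\in\cP_j,\ P\cap C=\emptyset}
\frac{w(P\cap S_{j-1})}{B\theta_j}\cdot{\bf1}[P\mbox{ is accepted}].
\]
The summands are independent, and they lie in $[0,1]$ by Lemma
\ref{lem:parts}(a). Also
\[
\Ex Z\leq\frac{w(S_{j-1})}{15QB\theta_j}\leq\frac u{15}.
\]
By (\ref{eq:chernoff}), $\Pr[Z\geq u/2]\leq2^{-u/2}\leq(n+1)^{-c-2}$. There
are $J\leq n$ levels and at most $(n+1)^c$ clusters. So with probability at
least $1/2$, inequality (\ref{eq:survive}) holds for all $j$ and all $C$. Fix
such an outcome.

Let $v\in L(C)$, and let $j$ be the largest index with $v\in V_j$. Then
$v\in S_j$ and $w(v)>\theta_j/Q$; for $j=J$ this is because $w(v)\geq1$. By
(\ref{eq:survive}), each $j$ accounts for at most $uBQ$ such vertices. Hence
$|L(C)|\leq(J+1)uBQ=d^{O(1)}$.
\qed
\end{proof}

\subsection{Colorings that separate nearby hyperedges}\label{sec:color}
A proper coloring of $G$ is injective on every hyperedge, and testing its
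color classes reveals the set of colors of the defective hyperedge. Even a
short list may contain $2^d$ hyperedges. The next lemma shows that a constant
number of colorings nevertheless suffices. Its proof follows alternating
paths, in the manner of Kempe chains. We use the order of Lemma
\ref{lem:order}.

\begin{lemma}\label{lem:color}
For each vertex $v$, let $\Lambda(v)$ be a set of at most $\lambda$ earlier
vertices that includes all earlier neighbors of $v$. Let $f$ be an integer
with $g^{f-1}>2(\lambda+1)^{2c}$. There are proper colorings
$\varphi_1,\ldots,\varphi_f:V\to[2g]$ of $G$ with the following property. If
$R,R'\in E(\C)$, $v$ is the last vertex of $R$, and $R'\subseteq\Lambda(v)$,
then $\varphi_i(R)\neq\varphi_i(R')$ for some $i$.
\end{lemma}
\begin{proof}
We color the vertices in order. When we reach $v$, call a tuple
$(\varphi_1(v),\ldots,\varphi_f(v))$ {\em admissible} if it keeps all the
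colorings proper. There are at least $g^f$ admissible tuples. Call an
admissible tuple {\em bad} if it makes $\varphi_i(R)=\varphi_i(R')$ for all
$i$, for some $R,R'$ as in the statement with this vertex $v$. All other
vertices of $R\cup R'$ are already colored, so it suffices to show that some
admissible tuple is not bad.

Given such $R$ and $R'$, choose clusters $C\supseteq R$ and $C'\supseteq R'$,
and put $A=C\cap\Lambda(v)$ and $A'=C'\cap\Lambda(v)$. Then
$R\setminus\{v\}\subseteq A$ and $R'\subseteq A'$. Each $\varphi_i$ is
injective on $A\cup\{v\}$ and on $A'$. By (T2), there are at most
$(\lambda+1)^{2c}$ possible pairs $(A,A')$. We claim that a bad tuple is
determined by $(A,A')$ and its first color $\varphi_1(v)$.

Fix $i\geq2$ and consider the following walk. Start at the vertex of $A'$
whose first color is $\varphi_1(v)$. From a vertex of $A'$, go to the vertex
of $A$ with the same $i$-th color. From there, go to the vertex of $A'$ with
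the same first color, and continue alternately. Stop when the required vertex
does not exist. By injectivity, the walk is determined by $A$, $A'$ and
$\varphi_1(v)$.

For a bad tuple, equality of first colors defines a bijection $R\to R'$, and
equality of $i$-th colors defines a bijection $R'\to R$. Their composition is
a permutation of $R$, and the walk follows its cycle through $v$. Just before
the cycle returns to $v$, the walk is at the vertex of $R'$ whose $i$-th color
is $\varphi_i(v)$. It stops there, since $\varphi_i(v)\notin\varphi_i(A)$. So
$\varphi_i(v)$ is the $i$-th color of the last vertex of the walk. This proves
the claim.

Hence there are at most $2g(\lambda+1)^{2c}<g^f$ bad tuples.
\qed
\end{proof}

\subsection{A non-adaptive group testing algorithm for clustered hypergraphs}
We now combine the two constructions.

\begin{theorem}\label{thm:main}
Let $c$ be fixed, and let $\C$ be a $(c,d)$-tame cluster system on $[n]$, with
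$n\geq4$ and $2\leq d\leq n$. There is an $E(\C)$-separable code of length
\[
t\leq\log n+O\!\left(d+\frac{\log n}{\sqrt{\log\log n}}\right),
\]
where the implied constant depends only on $c$. Given the list of clusters,
such a code can be constructed in expected time polynomial in $n$, and the
defective hyperedge can be recovered from its response vector in polynomial
time.
\end{theorem}
\begin{proof}
Replace $d$ by $\max\{d,\lceil\sqrt{\log n}\,\rceil\}$. This preserves
tameness and changes only the implied constant in the claimed bound. Now
(\ref{eq:large}) holds, and $\log d\geq\frac12\log\log n$.

Take the matrix and the lists of Theorem \ref{thm:locate}, and the order of
Lemma \ref{lem:order}. Let $N_v$ consist of $v$ and its earlier neighbors. For
each distinct trace on $N_v$, choose one cluster with that trace, and let
$\C_v$ be the family of chosen clusters. By (T2), $|\C_v|\leq(g+2)^c$. Let
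$\Lambda(v)$ be the set of vertices earlier than $v$ that
\begin{itemize}
\item are neighbors of $v$, or
\item share with $v$ a neighbor later than $v$, or
\item belong to $L(C)$ for some $C\in\C_v$.
\end{itemize}
Then $|\Lambda(v)|\leq d^{O(1)}$. Since $g\geq d$, Lemma \ref{lem:color}
applies with $f=O(1)$. Add the $2gf=O(d)$ color classes to the matrix as new
pools. The resulting code has the stated length.

Suppose that two distinct hyperedges $e,e'\in E(\C)$ have the same response
vector. Put $R=e\setminus e'$ and $R'=e'\setminus e$. For every $i$ we have
$\varphi_i(e)=\varphi_i(e')$, and $\varphi_i$ is injective on $e$ and on $e'$.
Removing the colors of $e\cap e'$ from both sides gives
\begin{equation}\label{eq:equal}
\varphi_i(R)=\varphi_i(R')\qquad\mbox{for all }i.
\end{equation}
Let $v$ be the last vertex of $R\cup R'$. By symmetry, assume $v\in R$. We
show that $R'\subseteq\Lambda(v)$.

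If $e\cap e'$ contains a vertex later than $v$, then that vertex is a common
neighbor of $v$ and of every vertex of $R'$. So $R'\subseteq\Lambda(v)$.
Otherwise $v$ is the last vertex of $e$, and so $e\subseteq N_v$. Then $e$ is
contained in some $C\in\C_v$. Theorem \ref{thm:locate} gives
$e'\subseteq L(C)$, and again $R'\subseteq\Lambda(v)$. In both cases
(\ref{eq:equal}) contradicts Lemma \ref{lem:color}. Hence the code is
$E(\C)$-separable.

For the running time, recall that $d\leq n$ and $|\C|\leq(n+1)^c$. The proofs
of Lemmas \ref{lem:delete}, \ref{lem:forests} and \ref{lem:order} are
polynomial-time procedures. The weights are the solution of the linear system
$(I-M/B)w={\bf1}$. The random constructions in Lemma \ref{lem:parts} and
Theorem \ref{thm:locate} each succeed with probability at least $1/2$, and
success can be checked cluster by cluster. In Lemma \ref{lem:color}, it is
enough to avoid the tuples produced by the walks, taken over all first colors
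and all pairs of traces.

To decode, form for each cluster $C$ the set of vertices of $C$ whose color
class under $\varphi_1$ tested positive. If $C$ contains the defective
hyperedge, this set is the defective hyperedge. Output a set so formed whose
response vector is the observed one. It is unique by separability.
\qed
\end{proof}

\begin{corollary}\label{cor:geo}
Let $h$ be fixed, and let $\C$ have $K_h$-minor-free supports. In particular,
$\C$ may be any of the systems of network balls, discs or pseudo-discs in
Lemma \ref{lem:examples}. Let $d\geq2$ be the size of its largest cluster, and
let $E=E(\C)$. There is a non-adaptive algorithm that finds the defective
hyperedge with $(1+o(1))\log n+O(d)$ tests. This number is $O(\log|E|)$, and
it is $(1+o(1))\log|E|$ if $d=o(\log n)$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:tame} and \ref{thm:main}. The hypergraph $E$
contains all singletons and all subsets of a largest cluster, so
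$\log|E|\geq\max\{\log n,d\}$.
\qed
\end{proof}

The same code serves every $E\subseteq E(\C)$, for instance when everyone
inside the disc is known to be defective. If $E$ covers $V$, then
$n\leq d|E|$, and the length is at most $(1+o(1))\log|E|+O(d)$.

Theorem \ref{thm:main} also applies beyond planar structure. In the next
corollary each individual moves within a ball of its own, and a point source
contaminates some of the individuals who can reach it.

\begin{corollary}\label{cor:balls}
Fix $D$, and let the individuals be $n$ closed balls of arbitrary positive
radii in ${\mathbb R}^D$, with no point in more than $d$ of them. If the
defective balls have a common point, then $(1+o(1))\log n+O(d)$ non-adaptive
tests identify them.
\end{corollary}
\begin{proof}
Let the clusters be the sets of all balls through a point. We check
Definition \ref{def:tame} with $c=c(D)$.

Let the smallest ball of a set $S$ have radius $\rho$. Each ball of $S$ that
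meets it contains a ball of radius $\rho$ inside the concentric ball of radius
$3\rho$. By volume there are at most $3^Dd$ such balls, and (T1) follows by
induction on $|S|$. Property (T2) holds because an arrangement of $N$ spheres
has $O(N^D)$ faces.

For (T3), take the set $A$ of the family whose largest ball is smallest, and
let $\rho$ be the radius of that ball. The union of the balls of $A$ lies
within distance $(2r+1)\rho$ of some point $o$. In any other set of the
family, follow a path of at most $2r$ edges from a ball adjacent to $A$ to a
largest ball. The first ball on this path with radius at least $\rho$ has a
point within distance $(6r+1)\rho$ of $o$. It therefore contains a ball of
radius $\rho$ lying within distance $(6r+3)\rho$ of $o$, and so does the
largest ball of $A$. By volume, the family has at most $(6r+3)^Dd$ members.
\qed
\end{proof}

\section{Lower bounds for general networks}\label{sec:lower}
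In this section the clusters are the network balls with at most $d$
individuals, as in Lemma \ref{lem:examples}(i), but no minor is excluded. We
first observe that the classical problem then reappears.

\begin{proposition}\label{prop:minor}
Let ${\cal G}$ be a class of connected graphs in which every complete graph
occurs as a minor. For all $n$ and $d$, some graph of ${\cal G}$ admits edge
lengths and a placement of $n$ individuals for which every set of $d$
individuals is a cluster.
\end{proposition}
\begin{proof}
Take a complete minor with one branch set for each $v\in[n]$ and one for each
$d$-element set $A\subseteq[n]$. Place $v$ in its branch set. Give the edges
inside branch sets positive lengths of total at most $1/2$. Give length 1 to
the edges between the branch sets of $v$ and $A$ whenever $v\in A$, and length
3 to all other edges. A ball of radius $3/2$ centered in the branch set of $A$
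contains exactly the individuals of $A$.
\qed
\end{proof}

For such a class, the classical lower bound
$\Omega(\min\{n,d^2\log n/\log d\})$ applies. Together with Corollary
\ref{cor:geo}, this shows that a class of networks satisfies (\ref{eq:main})
for all edge lengths and all placements if and only if it excludes a minor.

The bound also fails with unit lengths and bounded degree. For some constant
$\beta<1$ there are arbitrarily large graphs as in the next theorem
\cite{hlw}. The proof rests on the principle that one pool is informative at
only a few sizes of the defective set. Bshouty \cite{bsh} uses this principle
for group testing with an unknown number of defectives.

\begin{theorem}\label{thm:expander}
Let $H$ be a 3-regular graph on $[n]$ with unit lengths and an individual at
every vertex. Suppose that all eigenvalues of its random walk matrix, other
than the largest, have absolute value at most $\beta<1$. Let $6\leq d\leq n$,
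and let $\C$ consist of the balls with at most $d$ vertices. Every
$E(\C)$-separable code has length
\[
t\geq\frac{\log(1/\beta)}{10}\left\lfloor\log\frac d3\right\rfloor
\log\frac nd .
\]
\end{theorem}
\begin{proof}
Put $\rho=\lfloor\log(d/3)\rfloor$. A ball of radius $\rho$ has at most
$3\cdot2^\rho\leq d$ vertices. For each integer $i$ with
$0\leq i\leq\rho\log(1/\beta)$, define a random hyperedge $e_i$ as follows.
Choose a uniform vertex $z$, run $4^i$ independent random walks of $\rho$
steps from $z$, and let $e_i$ be the set of their endpoints. A given non-empty
set can arise from at most $d$ choices of $z$. So the entropy of $e_i$ is at
least $\log(n/d)$.

Consider a pool with $\alpha n$ vertices, where $\alpha>0$, and let $N$ be the
number of walks that end in it. Each endpoint is uniform, so
$\Ex N=4^i\alpha$. By the eigenvalue bound, the probability of ending in the
pool has variance at most $\beta^{2\rho}\alpha$ as a function of $z$. Since
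$4^i\beta^{2\rho}\leq1$, we get
\[
{\rm Var}\,N\leq4^i\alpha+16^i\beta^{2\rho}\alpha\leq2\cdot4^i\alpha .
\]
The inequalities of Markov and Chebyshev give $\Pr[N>0]\leq4^i\alpha$ and
$\Pr[N=0]\leq2/(4^i\alpha)$.

A binary variable that takes one of its values with probability at most $x$
has entropy at most $2\sqrt x$. So the entropies of the outcomes of this pool
on the hyperedges $e_i$ add up to at most
\[
\sum_{i:\,4^i\alpha\leq1}2\sqrt{4^i\alpha}
+\sum_{i:\,4^i\alpha>1}2\sqrt{\frac2{4^i\alpha}}\leq4+4\sqrt2<10 .
\]
For each $i$, the $t$ outcomes determine $e_i$, so their entropies add up to
at least $\log(n/d)$. There are at least $\rho\log(1/\beta)$ values of $i$.
Summing over them gives $10t\geq\rho\log(1/\beta)\log(n/d)$.
\qed
\end{proof}

Here $|E(\C)|\leq n2^d$. Thus, for fixed $\beta$ and $d$ and large $n$,
non-adaptive algorithms on expanders exceed the counting bound by a factor
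$\Omega(\log d)$. By Corollary \ref{cor:geo}, the corresponding factor on
networks that exclude a fixed minor tends to 1.

\end{document}
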